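# Estimating Stability Under Gradual Distribution Shift Takes a Tower of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the smallest Kullback–Leibler perturbation of its environment that raises the expected cost to a given threshold. We ask how hard it is to estimate stability when the shift arrives in $k$ successive steps. For Gamma-like and Gaussian costs, stability is zero as soon as $k\ge2$. For bounded costs it is positive, but its minimax sample complexity is a tower of exponentials of height proportional to $k$. We also find a sharp phase transition around every distribution whose support stops short of the largest possible cost. Below an explicit critical threshold, the plug-in estimator has error $O(n^{-1/2})$ uniformly in $k$. Above it, a tower of height $(\tau+o(1))k$ is necessary and sufficient, and we give a formula for $\tau$.

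## 1 Introduction

A model or policy is often validated once and then used for years. Namkoong, Ma and Glynn [1] assess how well it will hold up through its *stability*. For a random cost $R\sim P$ and a threshold $y$, this is the least Kullback–Leibler (KL) divergence $D(Q\|P)$ among laws with $E_QR\ge y$. They obtain the estimation rate $n^{-1/2}$ for light tails, and slower polynomial rates for Gamma-like tails and large $y$.

Their motivating example follows a classifier from 2015 to 2018. There the environment moves several times, since each year's population is a perturbation of the previous one. KL divergence has no triangle inequality, so a guarantee against one shift need not survive several. We therefore study the *$k$-period stability*

$$S_k(P)=\inf\Big\{k\sum_{t=1}^kD(P_t\|P_{t-1}):\ P_0=P,\ E_{P_k}R\ge y\Big\}.\tag{1}$$

The case $k=1$ is the measure of [1]. The factor $k$ makes horizons comparable, because each of $k$ steps along a smooth path has divergence of order $k^{-2}$.

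To see what changes, let $R$ be an error rate that equals $0.14$ with probability $3/4$ and $0.16$ otherwise, and let $y=0.15$. Then $S_k(P)\ge0.125$ for every $k$. Moving a little mass to the point $1$ lowers this value below $0.08$. A mass less than $10^{-6}$ suffices for one period, less than $10^{-42}$ for two, and less than $\exp(-10^8)$ for three (Section 5).

**Main contributions.** We first show that $S_k(P)>0$ exactly when $R$ has a $k$-fold exponential moment. We then turn to costs in $[0,1]$. Over laws that put mass at least $1/4$ at or above $y+\eta$, the minimax error is, up to universal factors,

$$\min\Big\{1,\frac{\Gamma_k(\Theta(1/\eta))}{\sqrt n}\Big\},\qquad \Gamma_k(u)=\frac ku\,g_k\Big(\frac uk\Big).\tag{2}$$

Here $g_k$ is the $k$-th iterate of $g(x)=e^x-1$, and the constants in $\Theta$ depend only on $y$. This holds for all $n$, all $k$ and all small $\eta$. Each further period costs a further exponential in $1/\eta$.

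Our main result locates this difficulty exactly. Near a fixed $P$ with $\operatorname{ess\,sup}R<1$, it begins at the threshold

$$y_c=1-\frac{E_P(1-R)^{-1}}{E_P(1-R)^{-2}}.\tag{3}$$

For $y<y_c$, the horizon has no statistical price. For $y>y_c$, the required sample size is a tower of height $(\tau+o(1))k$, with $\tau$ given by (6). The plug-in estimator attains this height.

**Related work.** Single-shift stability is studied in [1–4], and estimation of the equivalent Cramér rate function in [5]. Minimax rates for distributionally robust losses appear in [6]. Aigner-Horev, Rosenberg and Weiss [7] note that one KL shift can inflate a probability $p$ to order $1/\log(1/p)$. Our towers come from iterating this effect.

The closest work on the objective in (1) is that of Pavlichin and Weissman [8]. They introduced chained KL divergences, characterized optimal chains and related them to Fisher–Rao geodesics. The same sums arise in stepwise thermodynamic processes [9, 10]. Lemma 1 below is a dual form of those optimality conditions, and the limit of $S_k(P)$ for fixed $P$ is the one this literature predicts. We also borrow the device of iterating reciprocals from the theory of critical branching processes [11]. To our knowledge, the minimax bounds, the critical threshold and the height $\tau$ are new.

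## 2 Stability over several periods

Write $\exp_j$ for the $j$-th iterate of $\exp$, and set $\operatorname{tow}(x)=\exp_{\lfloor x\rfloor}(1)$. Let $\log^*x$ be the least integer $j\ge0$ with $\operatorname{tow}(j)\ge x$.

**Theorem 1.** *Let $R$ be integrable with $E_PR<y$. Then $S_k(P)>0$ if and only if $E_P\exp_k(\lambda R)<\infty$ for some $\lambda>0$.*

Thus $S_k=0$ for all $k\ge2$ on the whole Gamma-like class of [1], and for every nondegenerate Gaussian law. From now on all laws are on $[0,1]$, and $0<y<1$.

**Dual reformulation.** For $\lambda\ge0$ and $a\in\mathbb R^k$, set $a_0=0$ and define

$$\phi_k(x)=\lambda(x-y)+a_k,\qquad \phi_t=g(\phi_{t+1})+a_t\quad(0\le t<k).$$

**Lemma 1.** *If $P(R>y)>0$, then*

$$S_k(P)=k\max_{\lambda\ge0,\,a\in\mathbb R^k}\Big\{\sum_{t=1}^ka_t-E_P\phi_0(R)\Big\}.\tag{4}$$

*At any maximizer, $dP_t=e^{\phi_t}dP_{t-1}$ is an optimal chain and $a_t=D(P_t\|P_{t-1})$. If $E_PR<y$, then $\lambda>0$ and $E_{P_k}R=y$.*

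Appendix A proves both statements.

**Statistical estimation.** Let $\widehat P_n$ be the empirical law of $n$ independent costs. Our estimator is $\widehat S=\min\{S_k(\widehat P_n),M\}$ for a constant $M$. By (4), computing it amounts to a concave maximization in $k+1$ variables. We compare it with the minimax risk

$$\mathfrak M_{n,k}(\mathcal P)=\inf_{\widetilde S}\sup_{Q\in\mathcal P}E_Q|\widetilde S-S_k(Q)|.$$

Let $d$ be the Kolmogorov distance, and let $\mathcal B_r=\{Q:d(Q,P)\le r\}$.

**Long horizons.** For the local results, fix $P$ and $y$ with

$$E_PR<y<b:=\operatorname{ess\,sup}R<1.\tag{5}$$

Put $X=R-y$ and $\bar m=1/(1-y)$. The function

$$A(m)=E_P\frac1{1-mX},\qquad 0\le m\le\frac1{b-y},$$

is strictly convex, with $A(0)=1$ and $A'(0)<0$. Let $\mu>0$ be its minimizer, and let $\mu_0=\min\{\mu,\bar m\}$. Define $\vartheta,\vartheta_0\in(0,\pi/2)$ and $\tau$ by

$$\cos^2\vartheta=A(\mu),\qquad\cos^2\vartheta_0=A(\mu_0),\qquad \tau=1-\frac1\vartheta\arctan\frac{\tan\vartheta}{\mu(1-y)}.\tag{6}$$

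These quantities are continuous in $y$, since $A'(m)$ is strictly increasing in $m$ and jointly continuous in $(m,y)$.

The threshold $y_c$ is the mean of $R$ after reweighting by $(1-R)^{-2}$, so it lies in $(E_PR,b)$. Moreover,

$$A'(\bar m)=(1-y)^2(y_c-y)E_P(1-R)^{-2}.$$

Hence $y-y_c$, $\mu-\bar m$ and $\tau$ have the same sign.

**Proposition 1.** *Assume (5). If $d(Q_k,P)\to0$, then every limit point of $S_k(Q_k)$ lies in $[2\vartheta_0^2,2\vartheta^2]$. Both ends are attained:*

$$S_k(P)\to2\vartheta^2,\qquad S_k\big((1-w_k)P+w_k\delta_1\big)\to2\vartheta_0^2,$$

*whenever $w_k\to0$ and $\log^*(1/w_k)=o(k)$.*

The proof is in Appendix B. Geometrically, $2\vartheta$ is the Fisher–Rao distance from $P$ to the laws on $[0,b]$ with mean at least $y$, and $2\vartheta_0$ is the distance to such laws on $[0,1]$. They differ exactly when $y>y_c$.

## 3 Convergence results

For $0<\eta\le1-y$, let $\mathcal P_\eta=\{P:P(R\ge y+\eta)\ge1/4\}$. When $k=1$, this condition bounds the optimal tilt by $(\log4)/\eta$, which is the kind of assumption used for light tails in [1].

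**Theorem 2.** *With $M=16$, for all $n,k\ge1$,*

$$\sup_{P\in\mathcal P_\eta}E_P|\widehat S-S_k(P)|\le\min\Big\{16,\frac{\Gamma_k(105/\eta)}{\sqrt n}\Big\}.$$

The numerator is a tower. For $u\le k$, Lemma 2 gives $(1-3/u)k-1\le\log^*\Gamma_k(u)\le k$. Near a given law we can be more precise.

**Theorem 3.** *Assume (5). There is a constant $M=M(P,y)$ for which the following hold.*

*(i) If $y<y_c$, there are $r,C>0$ such that for all $n,k\ge1$,*

$$\sup_{Q\in\mathcal B_r}E_Q|\widehat S-S_k(Q)|\le \frac C{\sqrt n}.$$

*(ii) If $y\ge y_c$ and $\varepsilon>0$, there is $r>0$ such that for all large $k$ and all $n\ge1$,*

$$\sup_{Q\in\mathcal B_r}E_Q|\widehat S-S_k(Q)|\le\frac{\operatorname{tow}((\tau+\varepsilon)k)}{\sqrt n}.$$

Appendix C contains the proofs. The radius $r$ does not shrink with $n$ or $k$, so $\mathcal B_r$ contains laws with tiny masses at many locations and on many scales. Their optimal chains need not resemble that of $P$. The key step, Lemma 5, shows that asymptotically none of them produces a taller tower than $P$.

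## 4 Fundamental hardness

The first lower bound completes (2).

**Theorem 4.** *If $0<\eta\le\min\{y,(1-y)/8\}$, then for all $n,k\ge1$,*

$$\mathfrak M_{n,k}(\mathcal P_\eta)\ge\frac1{128}\min\Big\{1,\frac1{\sqrt n}\,\Gamma_k\Big(\frac{1-y}{64\eta}\Big)\Big\}.$$

The second shows that both the threshold and the height in Theorem 3 are sharp.

**Theorem 5.** *Assume (5), $y>y_c$ and $0<\varepsilon<\tau$. There is $c>0$ such that for every $r>0$, all large $k$ and all $n\ge1$,*

$$\mathfrak M_{n,k}(\mathcal B_r)\ge c\min\Big\{1,\frac{\operatorname{tow}((\tau-\varepsilon)k)}{\sqrt n}\Big\}.$$

Both proofs, given in Appendix D, hide an atom at cost $1$. Informally, each period takes one logarithm of the atom's inverse mass at almost no cost. An atom that $n$ samples cannot detect therefore becomes usable after about $\log^*n$ periods. It shortens the route to failure if this happens before period $\tau k$.

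Far below the required sample size, the risk has an exact limit.

**Corollary 1.** *Assume (5), $y>y_c$ and $\log^*n_k=o(k)$. As $r\downarrow0$, both $\liminf_k\mathfrak M_{n_k,k}(\mathcal B_r)$ and $\limsup_k\mathfrak M_{n_k,k}(\mathcal B_r)$ tend to $\vartheta^2-\vartheta_0^2$.*

## 5 Examples

**A few periods.** For the example of the introduction, apply the construction of Appendix D.1 with $\eta=0.01$, $q=0.006$ and $u=9$. Inequality (17) bounds the perturbed stability by $0.054+8(0.054)^2<0.08$. The mass moved is $0.006\exp(-\sum_{j=0}^{k-1}g_j(9/k))$. For $k=1,2,3$, the sum is about $9$, $93.5$ and $1.9\times10^8$.

**Many periods.** Let $P=\frac12\delta_0+\frac12\delta_{1/2}$, so that $y_c=0.4$. At $y=0.45$ we have $\mu=10/3$, $\tan\vartheta=1/2$ and

$$\tau=1-\frac{\arctan(3/11)}{\arctan(1/2)}\approx0.426.$$

The interval in Proposition 1 is about $[0.373,0.430]$.

The transition can also come close to the mean. For the uniform law on $[0,1/2]$, whose mean is $0.25$, it occurs at $y_c=1-\log2\approx0.307$.

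## 6 Discussion

Under repeated shifts, stability can depend on events that no feasible sample will contain. Below $y_c$, such events do no harm. Above $y_c$, an analyst with a long horizon can either rule out unseen costs by assumption or report the conservative value $2\vartheta_0^2$.

We charged a chain for its total divergence. We have not determined the sharp height under a cap on each period's divergence, or for other $f$-divergences.

## Appendix A. Duality results

Let $h(q,p)=q\log(q/p)-q+p$, and extend $D$ to finite measures by integrating $h$ of their densities. The function $h$ is nonnegative, subadditive and at most $(q-p)^2/p$. For every real $\phi$,

$$h(q,p)\ge q\phi-pg(\phi),\quad\text{with equality if }q=pe^\phi.\tag{7}$$

We also use the smooth function $\kappa(x)=1/x-1/g(x)$, with $\kappa(0)=1/2$.

**Lemma 2.**

*(a) For $x\ge1$, $g_j(x)\le\exp_j(x)\le g_j(x+1)$.*

*(b) For $x>0$, $\log^*g_j(x)\ge j-\lceil3/x\rceil$.*

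*(c) $\Gamma_k$ is increasing, $\Gamma_k(u)\ge u$, and $\Gamma_k(u)^s\le\Gamma_k(su)$ for $s\ge1$.*

*Proof.* Part (a) follows by induction from $g(x+1)\ge e^x+1$ for $x\ge1$.

The function $\psi(x)=\log(g(x)/x)=\log\int_0^1e^{sx}ds$ is increasing and convex, and $\psi'=1-\kappa$. So $\kappa\ge\kappa(2)>1/3$ on $(0,2]$. While an iterate is at most $2$, applying $g$ therefore lowers its reciprocal by at least $1/3$. This gives $g_{\lceil3/x\rceil}(x)\ge2$, and (a) yields (b).

Finally, $\log\Gamma_k(u)=\sum_{j=0}^{k-1}\psi(g_j(u/k))$ is convex in $u$, with value $0$ and slope $1/2$ at the origin. Since $e^{u/2}\ge u$, this proves (c). ∎

### A.1 Proof of Theorem 1

By Lemma 2(a), we may replace $\exp_k$ by $g_k$ in the moment condition.

Suppose the condition holds. Set $\phi_t=g_{k-t}(\lambda(x-y))$, so that $\phi_0$ is integrable for small $\lambda$. A feasible chain of finite cost has densities $p_t$ with respect to $P$. By (7),

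$$\sum_th(p_t,p_{t-1})\ge\lambda(x-y)p_k-\phi_0.$$

Integrating gives $S_k(P)\ge-kE_P\phi_0$. By convexity, $\phi_0/\lambda$ decreases to $x-y$ as $\lambda\downarrow0$. Hence $E_P\phi_0<0$ for small $\lambda$, and $S_k(P)>0$.

Now suppose the condition fails. Fix $\lambda>0$, and set $\phi_t=g_{k-t}(\lambda x)$ and $p_t=e^{\phi_1+\dots+\phi_t}$, with $p_0=1$. Equality in (7) gives

$$0\le\sum_th(p_t,p_{t-1})=\lambda xp_k-\phi_0.$$

Thus $\int_{x>N}xp_k\,dP=\infty$ for every $N$.

Let $c=|y|+E_P|R|$ and $N>c$. Choose a measure $\nu\le P$, carried by a bounded subset of $(N,\infty)$, with $\int xp_k\,d\nu=c$. There $1\le p_t\le p_k$, so $\int p_t\,d\nu\le c/N$. We can therefore define probability measures

$$P_t=p_t\nu+\gamma_t(P-\nu),\qquad 1-c/N\le\gamma_t\le1.$$

They satisfy $P_0=P$ and $E_{P_k}R\ge c-E_P|R|\ge y$. By subadditivity,

$$\sum_tD(P_t\|P_{t-1})\le\lambda c+\sum_th(\gamma_t,\gamma_{t-1}).$$

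Let $N\to\infty$ and then $\lambda\to0$. ∎

### A.2 Proof of Lemma 1

For finite measures $\nu_0=P,\nu_1,\dots,\nu_k$, summing (7) gives

$$\sum_tD(\nu_t\|\nu_{t-1})\ge\lambda\int(x-y)\,d\nu_k+\sum_ta_t\nu_t([0,1])-E_P\phi_0.\tag{8}$$

This proves "$\ge$" in (4), for every law $P$.

Next take $\nu_t=(1+\frac12\operatorname{sign}a_t)P(\cdot\mid R>y)$. Then (8) bounds the dual objective by $C-\frac12\sum_t|a_t|-c\lambda$, where $C$ and $c>0$ do not depend on $(\lambda,a)$. So a maximizer exists.

At a maximizer, differentiation in $a_t$ gives $E_Pe^{\phi_1+\dots+\phi_t}=1$, so each $P_t$ is a probability measure. Differentiation in $\lambda$ gives $E_{P_k}R\ge y$, with equality if $\lambda>0$. This feasible chain attains equality in (8), which proves (4).

Since $E_{P_t}g(\phi_{t+1})=0$ for $t<k$ and $\lambda E_{P_k}(R-y)=0$, we have $D(P_t\|P_{t-1})=E_{P_t}\phi_t=a_t$. If $\lambda=0$, all $\phi_t$ are constant, so $P_k=P$ and $E_PR\ge y$. ∎

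### A.3 Bounds on the dual solution

For each law $Q$ with $Q(R>y)>0$, fix a maximizer in (4) and define its *sensitivity*

$$B_k(Q)=k\big(\phi_0(1)-\phi_0(0)\big).$$

Each $\phi_t$ is nondecreasing in $x$. Weak duality and integration by parts give, for any $Q'$,

$$S_k(Q)-S_k(Q')\le k\int\phi_0\,d(Q'-Q)\le B_k(Q)\,d(Q,Q').\tag{9}$$

Since $Q(\{1\})e^{\phi_1(1)}\le1$, we also have

$$B_k(Q)\le k/Q(\{1\}).\tag{10}$$

Changing the threshold to $y'$ and $a_k$ to $a_k+\lambda(y'-y)$ leaves all $\phi_t$ unchanged. So $k\lambda$ is a subgradient of $S_k(Q)$ in the threshold. Writing $\lambda(y')$ for the multiplier at threshold $y'$, we find that $\lambda(\cdot)$ is nondecreasing and

$$S_k(Q)=\int_0^yk\lambda(y')\,dy'.\tag{11}$$

**Lemma 3.** *If $Q(R\ge y+\eta)\ge p>0$, then*

$$S_k(Q)\le\frac4p,\qquad k\lambda\le\frac{\log(1/p)}\eta,\qquad\phi_t(y)\ge0,\qquad\sum_{t=1}^k\phi_t(y)\le\log\frac1p.$$

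*Moreover, $B_k(Q)\le u\Gamma_k(u)$ for every $u\ge4/p+\eta^{-1}\log(1/p)$.*

*Proof.* Let $q_0=Q(R\ge y)$. If $q_0=1$, then $S_k(Q)=0$. Otherwise, rescale $Q$ on $\{R\ge y\}$ and on its complement so that the former has mass $q_t=1-(1-q_0)(1-t/k)^2$. Step $t$ has divergence at most

$$\frac{(q_t-q_{t-1})^2}{q_{t-1}(1-q_{t-1})}\le\frac4{pk^2},$$

which proves the first bound.

Because $a_t\ge0$ and $g(x)\ge x$, we have $\phi_t(x)\ge\lambda(x-y)$. Also $p\exp\sum_{t\ge1}\phi_t(y+\eta)\le1$, since the last law of the chain has mass one. The next three bounds follow.

Finally, $g_j(x)+a\le g_j(x+a)$ for $x,a\ge0$. Induction gives $\phi_0(1)\le g_k(\lambda(1-y)+\sum_ta_t)$. Together with $\phi_0(0)\ge-\lambda y$, this yields $B_k(Q)\le kg_k(\lambda+S_k(Q)/k)\le u\Gamma_k(u)$. ∎

## Appendix B. The long-horizon limit

Assume (5), and write $X$ also for $x-y$. We use freely that $\log^*(xx')\le1+\max\{\log^*x,\log^*x'\}$.

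**Lemma 4.** *Let $k\to\infty$ along a sequence of integers, and let $d(Q_k,P)\to0$. Along a subsequence, the last laws of the optimal chains from $Q_k$ converge weakly to a law $\Pi$, and the following holds. Set*

$$W(s)=E_\Pi(1-sX)_+^2,\qquad F(m)=\int_0^m\frac{ds}{W(s)}.$$

*There is $\zeta>0$ with*

$$E_\Pi X=0,\qquad W(\zeta)\,dP=(1-\zeta X)_+^2\,d\Pi,\qquad k\lambda\to\ell:=2F(\zeta).\tag{12}$$

*If $\zeta<\bar m$, then $B_k(Q_k)$ is bounded. If $\zeta\ge\bar m$, then*

$$k^{-1}\log^*B_k(Q_k)\to\rho:=1-F(\bar m)/F(\zeta).$$

*Proof.* For large $k$, Lemma 3 applies to $Q_k$ with fixed $\eta$ and $p$, and $E_{Q_k}R<y$. Thus $0<k\lambda\le L$ for a constant $L$. Denote the optimal chain by $\Pi_0=Q_k,\dots,\Pi_k$, and put

$$c_t=\exp\sum_{s>t}\phi_s(y)\in[1,1/p],\qquad m_t=\frac\lambda2\sum_{s>t}c_s,\qquad\xi_t(x)=\phi_t(x)-\phi_t(y).$$

*Step 1: solving the recursion.* We have $\xi_k=\lambda X$ and $\xi_{t-1}=(c_{t-1}/c_t)g(\xi_t)$. For $X\ne0$, this reads $c_{t-1}/\xi_{t-1}=c_t/\xi_t-c_t\kappa(\xi_t)$. Hence, for all $x$,

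$$\xi_t=\frac{\lambda c_tX}{1-\lambda X\sum_{s>t}c_s\kappa(\xi_s)}.$$

Fix $\epsilon\in(0,1)$, and consider $(t,x)$ with $1-m_tX\ge\epsilon$. Then $1-m_sX\ge\epsilon$ for all $s\ge t$.

For large $k$, backward induction gives $|\xi_s|\le2L/(p\epsilon k)$ for all $s\ge t$. Indeed, this bound at the indices above $s$ makes the denominator at $s$ equal to $1-m_sX+O_\epsilon(1/k)$, which is at least $\epsilon/2$. Consequently,

$$\xi_s=\frac{\lambda c_sX}{1-m_sX}+O_\epsilon(k^{-2})\qquad(s\ge t).\tag{13}$$

For $s>t$, the right side equals $2\log\frac{1-m_sX}{1-m_{s-1}X}+O_\epsilon(k^{-2})$. Summing gives

$$\exp\Big(-\sum_{s>t}\xi_s\Big)=(1-m_tX)^2+O_\epsilon(1/k).$$

The left side is positive and nonincreasing in $x$. It is therefore at most $\epsilon^2+O_\epsilon(1/k)$ wherever $1-m_tX<\epsilon$. As $\epsilon$ is arbitrary,

$$c_t\,d\Pi_t=\exp\Big(-\sum_{s>t}\xi_s\Big)d\Pi_k=\big[(1-m_tX)_+^2+o(1)\big]d\Pi_k,\tag{14}$$

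uniformly in $t$ and $x$.

*Step 2: passing to the limit.* Choose a subsequence along which $\Pi_k\Rightarrow\Pi$, $m_0\to\zeta$ and $k\lambda\to\ell$. Then $E_\Pi X=0$, so $W\ge1$ by Jensen's inequality.

Taking total masses in (14) gives $c_t=W(m_t)+o(1)$, uniformly in $t$ by equicontinuity. At $t=0$, (14) gives the second identity in (12). This forces $\zeta>0$, because $E_PX<0$.

Since $m_{t-1}-m_t=\lambda c_t/2$, we have $F(m_{t-1})-F(m_t)=(1+o(1))\lambda/2$. Therefore

$$F(m_t)=\frac\ell2\Big(1-\frac tk\Big)+o(1)\tag{15}$$

uniformly in $t$. In particular, $\ell=2F(\zeta)$.

*Step 3: the sensitivity.* By (13), $\xi_0(0)=O(1/k)$. So $k\xi_0(1)\le B_k(Q_k)\le k\xi_0(1)+O(1)$. If $\zeta<\bar m$, then (13) also applies at $(t,x)=(0,1)$, and $B_k(Q_k)$ is bounded.

Suppose $\zeta\ge\bar m$. Convexity gives $cg_j(x)\le g_j(cx)$ for $c\ge1$ and $x\ge0$. The recursion for $\xi_t$ then implies

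$$g_t(\xi_t(1))\le\xi_0(1)\le g_t(\xi_t(1)/p).$$

Fix $m\in(0,\bar m)$. Put $\sigma=1-F(m)/F(\zeta)$ and $t=\lfloor\sigma k\rfloor$, so that $m_t\to m$ by (15). By (13), $\xi_t(1)=O(1/k)$ and $\liminf k\xi_t(1)\ge\ell/(\bar m-m)$. Lemma 2(a) and (b) now give

$$\sigma-\frac{3(\bar m-m)}\ell-o(1)\le\frac{\log^*\xi_0(1)}k\le\sigma.$$

Let $k\to\infty$ and then $m\uparrow\bar m$. ∎

The pair $(\Pi,\zeta)$ depends on the sequence $Q_k$, because (12) does not determine $\Pi$ on $\{\zeta X\ge1\}$. The next lemma controls every possibility. Set

$$\ell_*=\frac{2\mu\vartheta}{\tan\vartheta},\qquad\ell_0=\frac{2\mu_0\vartheta_0}{\tan\vartheta_0}.$$

**Lemma 5.** *Every limit in Lemma 4 has the following properties.*

*(a) $\zeta\le\mu$. If $\zeta\ge\bar m$, then $\rho\le\tau$.*

*(b) $\ell\le\ell_*$, with equality if $\Pi$ is supported in $[0,b]$. If $\ell=\ell_*$ and $y>y_c$, then $\zeta=\mu$ and $\rho=\tau$.*

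*(c) $\ell\ge\ell_0$, with equality if $\zeta\le\bar m$.*

*Proof.* By (12), $P(\zeta X<1)=1$, so $\zeta\le1/(b-y)$. The left derivative of $A$ satisfies

$$W(\zeta)A'(\zeta)=E_\Pi[X;\zeta X<1]=-E_\Pi[X;\zeta X\ge1]\le0.\tag{16}$$

Thus $\zeta\le\mu$, and $\alpha:=A(\zeta)<1$.

The function $W'$ vanishes at $0$. It is concave, because $W''(s)=2E_\Pi[X^2;sX<1]$ almost everywhere and this expression is nonincreasing. Also, (12) gives $\zeta W'(\zeta)=2(1-\alpha)W(\zeta)$. For $0\le s\le\zeta$, it follows that

$$W'(s)\ge W(\zeta)\frac{2(1-\alpha)s}{\zeta^2},\qquad W(s)\le W(\zeta)\Big[\alpha+(1-\alpha)\frac{s^2}{\zeta^2}\Big].$$

The second inequality comes from integrating the first over $[s,\zeta]$. Dividing,

$$\frac{W'(s)}{W(s)}\ge\frac{2v(\zeta)^2s}{1+v(\zeta)^2s^2},\qquad v(m)^2:=\frac{1/A(m)-1}{m^2}.$$

Now $1/A(m)=\min\{E_P[(1-mX)U^2]:E_PU=1\}$ is concave and equals $1$ at $m=0$. So $mv(m)^2$ is nonincreasing on $(0,\mu]$, and $v(\zeta)\ge v(\mu)=\tan\vartheta/\mu$.

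Put $W_*(s)=1+v(\mu)^2s^2$ and $F_*(m)=\int_0^mds/W_*(s)$. We have shown that $W/W_*$ is nondecreasing on $[0,\zeta]$, and it starts at $1$. Direct integration gives $2F_*(\mu)=\ell_*$ and $F_*(\bar m)/F_*(\mu)=1-\tau$.

(a) If $\zeta\ge\bar m$, monotonicity of $W/W_*$ gives

$$\frac{F(\bar m)}{F(\zeta)}\ge\frac{F_*(\bar m)}{F_*(\zeta)}\ge\frac{F_*(\bar m)}{F_*(\mu)}.$$

This says that $\rho\le\tau$.

(b) We have $F(\zeta)\le F_*(\zeta)\le F_*(\mu)$. Equality forces $\zeta=\mu$ and $W=W_*$ on $[0,\mu]$, and hence $\rho=\tau$ when $y>y_c$.

For the remaining claim, note that if $\zeta X\le1$ holds $\Pi$-almost surely, then $W(s)=1+s^2E_\Pi X^2$ on $[0,\zeta]$. The formula for $W'(\zeta)$ then identifies $E_\Pi X^2=v(\zeta)^2$. This applies when $\Pi$ is supported in $[0,b]$. In that case, either $\zeta=1/(b-y)$ or (16) gives $A'(\zeta)=0$. Both alternatives imply $\zeta=\mu$, so $\ell=\ell_*$.

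(c) If $\zeta\le\bar m$, then again $W(s)=1+v(\zeta)^2s^2$ on $[0,\zeta]$. Either $\zeta=\bar m$ or (16) gives $A'(\zeta)=0$. Hence $\zeta=\mu_0$ and $\ell=\ell_0$.

If $\zeta>\bar m$, then $\mu_0=\bar m$. Let $dP'=(1-\bar mX)^2d\Pi/W(\bar m)$. By (12), $dP/dP'$ is nonincreasing, so

$$A(\bar m)\le E_{P'}(1-\bar mX)^{-1}=1/W(\bar m).$$

On $[0,\bar m]$ we therefore have $W(s)=1+s^2E_\Pi X^2\le1+v(\bar m)^2s^2$. This gives $\ell\ge2F(\bar m)\ge\ell_0$. ∎

**Proof of Proposition 1.** Substituting $z=y+1/m$ gives

$$\cos^2\vartheta=\min_{z\ge b}\,(z-y)E_P(z-R)^{-1}.$$

This is a minimum of affine functions of $y$. The active slope is $-\mu\cos^2\vartheta$, which is continuous in $y$. Differentiating gives $(2\vartheta^2)'=\ell_*$. The same argument over $z\ge1$ gives $(2\vartheta_0^2)'=\ell_0$.

By Jensen's inequality, $\cos^2\vartheta\ge(b-y)/(b-E_PR)$. So both angles vanish as $y\downarrow E_PR$, and

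$$2\vartheta^2=\int_{E_PR}^y\ell_*(y')\,dy',\qquad2\vartheta_0^2=\int_{E_PR}^y\ell_0(y')\,dy'.$$

Apply (11) to $Q_k$. The integrand is uniformly bounded by Lemma 3, and it is eventually zero for $y'<E_PR$. For $E_PR<y'\le y$, Lemmas 4 and 5 place its limit points in $[\ell_0(y'),\ell_*(y')]$. Fatou's lemma, in both directions, gives the first claim.

If $Q_k=P$, every $\Pi$ is supported in $[0,b]$, so the integrand tends to $\ell_*(y')$.

If $Q_k=(1-w_k)P+w_k\delta_1$, then (10) gives $\log^*B_k(Q_k)=o(k)$ at every threshold. Lemma 4 then excludes $\zeta>\bar m$, so the integrand tends to $\ell_0(y')$. Dominated convergence completes both cases. ∎

## Appendix C. Proof of convergence results

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] states that $\Pr(d(\widehat P_n,Q)>s)\le2e^{-2ns^2}$ for samples from $Q$. Hence $E_Qd(\widehat P_n,Q)\le2/\sqrt n$.

Suppose that $S_k(Q)\le M$, and that $B_k\le B$ on all laws within distance $r$ of $Q$. When $d(\widehat P_n,Q)\le r$, apply (9) in both directions. Otherwise the error is at most $M\le Md(\widehat P_n,Q)/r$. Thus

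$$E_Q|\widehat S-S_k(Q)|\le\frac{2(B+M/r)}{\sqrt n}.\tag{$*$}$$

**Proof of Theorem 2.** Lemma 3 gives $S_k\le16$ on $\mathcal P_\eta$, so the error never exceeds $16$. Take $r=1/8$ and $u=35/\eta$. Lemma 3 with $p=1/8$ allows $B=u\Gamma_k(u)$ in $(*)$. By Lemma 2(c),

$$2\big(u\Gamma_k(u)+128\big)\le\Gamma_k(u)^3\le\Gamma_k(3u).\qquad∎$$

**Proof of Theorem 3.** Choose $r_0,\eta,p>0$ so that Lemma 3 applies throughout $\mathcal B_{2r_0}$, and set $M=4/p$.

(i) We claim that $B_k(Q)$ is bounded over $k\ge k_0$ and $Q\in\mathcal B_{2r}$, for some $k_0$ and some $r\le r_0$. Otherwise there is a sequence with $k\to\infty$, $d(Q_k,P)\to0$ and $B_k(Q_k)\to\infty$. But Lemma 5(a) gives $\zeta\le\mu<\bar m$, which contradicts Lemma 4. Lemma 3 covers $k<k_0$, and $(*)$ finishes the proof.

(ii) Similarly, $B_k(Q)\le\operatorname{tow}((\tau+\varepsilon/2)k)$ for all $k\ge k_0$ and $Q\in\mathcal B_{2r}$, for some $k_0$ and $r$. A sequence of counterexamples would have a limit with $\zeta\ge\bar m$ and $\rho\ge\tau+\varepsilon/2$, contrary to Lemma 5(a). Now apply $(*)$. For large $k$, the extra levels of the tower absorb the constants. ∎

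## Appendix D. Proof of fundamental hardness results

We use Le Cam's two-point bound. If two laws have stabilities differing by $\Delta$, every estimator has expected error at least $\frac\Delta2(1-\mathrm{TV})$ under one of them. Here $\mathrm{TV}$ is the total variation distance between their $n$-fold products. It is at most $\sqrt n\,H$, where $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Lemma 6.** *Suppose $\mathcal P$ contains laws $(Q^z)_{0\le z\le w}$ of finite stability such that $H(Q^z,Q^{z'})\le\sqrt2\,|\sqrt z-\sqrt{z'}|$ and $S_k(Q^0)-S_k(Q^w)\ge\Delta$. Then*

$$\mathfrak M_{n,k}(\mathcal P)\ge\frac\Delta8\min\{1,(8nw)^{-1/2}\}.$$

*Proof.* Let $N=\lceil\sqrt{8nw}\rceil$ and $z_j=w(j/N)^2$. Consecutive laws $Q^{z_j}$ have $\mathrm{TV}\le1/2$. Some consecutive pair has stabilities differing by at least $\Delta/N$, so the risk is at least $\Delta/(4N)$. ∎

### D.1 Proof of Theorem 4

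For $0\le z\le1/8$, let

$$Q^z=\tfrac34\delta_{y-\eta}+(\tfrac14-z)\delta_{y+\eta}+z\delta_1\in\mathcal P_\eta.$$

These laws satisfy the Hellinger condition of Lemma 6, because $z\le\frac14-z$.

A feasible chain of finite cost from $Q^0$ stays on two points. It must raise the mass at $y+\eta$ from $1/4$ to at least $1/2$. Pinsker's inequality and Cauchy–Schwarz give $S_k(Q^0)\ge2(1/4)^2=1/8$.

Now take any $u>0$, and any $q\le1/8$ with $E_{Q^q}R\ge y$. Define

$$x_t=g_{k-t}(u/k),\qquad w_k=q,\qquad w_{t-1}=w_te^{-x_t}.$$

Equality in (7) gives $h(w_t,w_{t-1})=w_tx_t-w_{t-1}x_{t-1}$. Thus $w_tx_t$ is nondecreasing and at most $qu/k$. It follows that

$$\sum_th(w_t,w_{t-1})\le\frac{qu}k,\qquad w_t-w_{t-1}=w_{t-1}x_{t-1}\le\frac{qu}k,\qquad w_0\le\frac q{\Gamma_k(u)}.$$

In the chain $(Q^{w_t})$, the atom at $y+\eta$ contributes at most $8(w_t-w_{t-1})^2$ to step $t$. Hence

$$S_k(Q^{w_0})\le qu+8(qu)^2.\tag{17}$$

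Choose $q=\eta/(1-y)$, which is admissible because $q(1-y-\eta)\ge\eta/2$. With $u=1/(32q)$, we get $S_k(Q^{w_0})\le1/16$ and $8w_0\le1/\Gamma_k(u)\le\Gamma_k(u/2)^{-2}$. Apply Lemma 6 with $\Delta=1/16$. ∎

### D.2 Proof of Theorem 5

Let $T=\operatorname{tow}((\tau-\varepsilon)k)$ and $w=1/(8T^2)$. Put $Q^z=(1-z)P+z\delta_1$ and $Q_k=Q^w$. By (10), at every threshold $y'\le y$,

$$\limsup_k k^{-1}\log^*B_k(Q_k)\le\tau-\varepsilon.$$

By continuity, there is a nonempty open interval $J\subset(y_c,y)$ on which $\tau(y')>\tau-\varepsilon$. Fix $y'\in J$. If $k\lambda(y')\to\ell_*(y')$ along a subsequence, Lemmas 4 and 5(b) give $k^{-1}\log^*B_k(Q_k)\to\tau(y')$ along a further subsequence. This contradicts the last display.

Hence $\limsup_kk\lambda(y')<\ell_*(y')$ on $J$. The weak inequality holds on all of $(E_PR,y]$ by Lemma 5(b). By (11), Fatou's lemma and Proposition 1,

$$\limsup_kS_k(Q_k)<2\vartheta^2=\lim_kS_k(P).$$

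So $S_k(P)-S_k(Q_k)\ge\Delta$ for all large $k$, where $\Delta>0$ does not depend on $r$.

For large $k$, the laws $(Q^z)_{z\le w}$ lie in $\mathcal B_r$ and satisfy the conditions of Lemma 6. That lemma gives the bound $\frac\Delta8\min\{1,T/\sqrt n\}$. ∎

### D.3 Proof of Corollary 1

Take $w_k=1/(kn_k)$. The $n_k$-fold products of $P$ and $(1-w_k)P+w_k\delta_1$ are within total variation distance $1/k$. By Proposition 1, the two stabilities tend to $2\vartheta^2$ and $2\vartheta_0^2$. Le Cam's bound gives $\liminf_k\mathfrak M_{n_k,k}(\mathcal B_r)\ge\vartheta^2-\vartheta_0^2$ for every $r>0$.

Conversely, the first claim of Proposition 1 implies

$$\lim_{r\downarrow0}\limsup_k\sup_{Q\in\mathcal B_r}\big|S_k(Q)-(\vartheta^2+\vartheta_0^2)\big|\le\vartheta^2-\vartheta_0^2.$$

The constant estimator $\vartheta^2+\vartheta_0^2$ therefore attains the lower bound. ∎
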